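# Incremental Covering Along Several Axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the incremental covering model of Hartline and Sharp, requirements grow along one sequence of levels, and nested solutions cost only a constant factor more than separately optimized ones. We ask what nesting costs when requirements grow along $d$ independent axes with $k$ levels each. For fixed $d$, in the worst case over covering problems, the answer depends sharply on the objective. For the sum of costs, the factor tends to $e^d$ as $k$ grows. For the worst ratio over all levels, it is $\Theta(k^{(d-1)/2})$. For serving all levels that fit a common budget, it is $\Theta(\log k)$ when $d=2,3$ and $\Theta(k^{d/2-1})$ when $d\ge4$ is even. For odd $d\ge5$, this last factor lies between $\Omega(k^{(d-3)/2})$ and $O(k^{(d-3)/2}\log k)$. The upper bounds use a single-level algorithm as a black box. The lower bounds are unconditional and hold for undirected incremental cut.

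## 1 Introduction

Imagine a hosting firm that keeps a guest network disconnected from a payment system by placing filters on links. Each customer subscribes to $d$ services at one of $k$ tiers, and a higher tier switches on more links. The firm publishes one approved filter configuration for every combination of tiers. An upgrade to any service may add filters but must never remove one. How much more must this catalogue cost than the cheapest configurations, chosen one at a time?

With one service, this is the incremental cut problem of Hartline and Sharp [1]. Their doubling algorithm loses a factor of at most 4 on every monotonic covering problem. With several services the levels form a grid, and a level must inherit the solutions of many incomparable predecessors. We study what becomes of the factor 4 in this setting. To our knowledge, the question has not been considered before.

**Motivation and Related Work.** The one-axis theory is closely tied to online bidding, whose optimal deterministic and randomized ratios are 4 and $e$ [2]. Doubling also underlies the framework of Lin et al. [3]. Charikar, Naor and Schieber [4] use randomized doubling to lose only a factor $e$ on a sum objective for nested Steiner trees, and Ahmed et al. [5] refine this for few levels. In all of this work the levels are totally ordered.

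The closest general result that we know is the universal set cover algorithm of Jia et al. [6]. It assigns a set to each of $n$ elements in advance, with stretch $O(\sqrt{n\log n})$, or $O(\sqrt n)$ for unit costs. Treating our levels as elements gives a ratio of $O(k^{d/2}\sqrt{\log k})$ and a budget factor of $O(k^{d/2})$. We improve both by polynomial factors and show that the new exponents are optimal.

The budget objective resembles online hitting set for orthants, except that all choices are fixed in advance. Its two-axis case is essentially the interval problem of Even and Smorodinsky [7]. Khan et al. [8] use quadtrees to build monotone covering algorithms for squares. Logarithmic online ratios are now known for disks [9, 10] and other systems of low shallow-cell complexity [9], and our three-axis bound is close in spirit to those results. From four axes on, fixing the choices in advance has a polynomial cost.

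**Our Results.** The *price* of an objective is the worst-case factor between the best nested solution and the single-level optima. For fixed $d$, we obtain the following prices as $k\to\infty$.

| Axes | Sum | Ratio | Budget |
|---|---|---|---|
| $d=2,3$ | $e^d-o(1)$ | $\Theta(k^{(d-1)/2})$ | $\Theta(\log k)$ |
| even $d\ge4$ | $e^d-o(1)$ | $\Theta(k^{(d-1)/2})$ | $\Theta(k^{d/2-1})$ |
| odd $d\ge5$ | $e^d-o(1)$ | $\Theta(k^{(d-1)/2})$ | $\Omega(k^{(d-3)/2})$ and $O(k^{(d-3)/2}\log k)$ |

Thus each new axis multiplies the sum price by $e$ and the ratio price by about $\sqrt k$, while the exponent of the budget price rises only with every second axis. We do not close the logarithmic gap in the last entry.

Given a single-level $\alpha$-approximation, our algorithms attain $\alpha$ times these upper bounds. They call it once per level and otherwise run in polynomial time (expected polynomial time for the last entry). The lower bounds say that better nested solutions need not exist. They are not statements about computational hardness.

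Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 gives the algorithms, with the budget analyses deferred to the appendices. Section 5 compares the model with its online counterpart, and Section 6 discusses extensions.

## 2 The Multi-Axis Model

**Instances and Plans.** Write $[k]=\{1,\dots,k\}$. The *levels* are the points of $P=[k]^d$, ordered coordinatewise. For the ratio objective we also allow unequal side lengths. Constants in asymptotic notation may depend on $d$.

An instance consists of a finite set $X$, a nonnegative additive cost $v$, and a nonempty family $\mathcal F_p\subseteq2^X$ for each level $p$. Each family is closed under supersets, and $p\le q$ implies $\mathcal F_p\supseteq\mathcal F_q$. Let $\mathrm{opt}(p)$ be the least cost of a member of $\mathcal F_p$. A *plan* chooses $S_p\in\mathcal F_p$ for all $p$, with $S_p\subseteq S_q$ whenever $p\le q$. For $d=1$ this is the model of [1].

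**Objectives.** A plan achieves factor $\rho$ for

- the *sum* objective if $\sum_p v(S_p)\le\rho\sum_p\mathrm{opt}(p)$;
- the *ratio* objective if $v(S_p)\le\rho\cdot\mathrm{opt}(p)$ for every $p$;
- a *budget* $B>0$ if $v(S_p)\le\rho B$ whenever $\mathrm{opt}(p)\le B$.

The last is the demand objective of [1], with a common demand at the affordable levels and no limit elsewhere. On one axis it is achievable with $\rho=1$. The price of an objective is the least $\rho$ achievable for every instance and, in the last case, every budget.

**Hub Maps.** A *down-set* is a subset $D\subseteq P$ that is closed downward. A *hub map* on $D$ is a function $f:D\to D$ with $f(p)\ge p$. The *list* of $q\in D$ is
$$L(q)=\{f(p):p\le q\}.$$
For a function $c$ on levels, write $c(L)=\sum_{r\in L}c(r)$.

Run an $\alpha$-approximation at every level, and let $A_p$ be the cheapest output among the levels $q\ge p$. Then $A_p\in\mathcal F_p$, and $c(p)=v(A_p)$ is nondecreasing and at most $\alpha\cdot\mathrm{opt}(p)$.

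**Lemma 2.1** *Every hub map on $D$ yields a plan with $v(S_q)\le c(L(q))$ for all $q\in D$.*

*Proof.* Set $S_q=\bigcup_{r\in L(q)}A_r$ on $D$ and $S_q=X$ elsewhere. Lists grow with $q$, so these sets are nested. For $q\in D$, the set $S_q$ contains $A_{f(q)}\in\mathcal F_q$. □

## 3 Lower Bounds from Incremental Cut

In *$d$-axis incremental cut*, each axis has its own growing set of edges. The graph at level $p$ contains the edges that axis $i$ has supplied by time $p_i$, for all $i$. A solution must disconnect $s$ from $t$. This problem gives a converse to Lemma 2.1.

**Lemma 3.1** *For every positive nondecreasing function $c$ on $P$, there is an undirected incremental cut instance with $\mathrm{opt}=c$ in which every plan yields a hub map on $P$ with $c(L(q))\le v(S_q)$ for all $q$.*

*Proof.* Join $s$ to $t$ by a series of bundles of parallel edges, one bundle for each $r\in P$. Bundle $r$ has a *light* edge of weight $c(r)$ that is always present. For each axis $i$, it also has a *heavy* edge of weight $c(P)$ that is present when $p_i>r_i$.

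A cut must contain all present edges of some bundle. At level $p$, bundle $r$ costs $c(r)$ if $r\ge p$ and more than $c(P)$ otherwise. Hence $\mathrm{opt}(p)=c(p)$.

If $S_p$ has no heavy edge, it contains the light edge of some bundle $r\ge p$, and we set $f(p)=r$. Otherwise set $f(p)=p$. If $S_q$ has a heavy edge, then $v(S_q)\ge c(P)\ge c(L(q))$. If it has none, then neither does any $S_p$ with $p\le q$, so $S_q$ contains the light edge of every $r\in L(q)$. □

It therefore suffices to prove lower bounds for hub maps.

### 3.1 Min Sum

For this objective we use *reversed coordinates* $u_i=k+1-p_i$.

**Theorem 3.2** *The sum price is at least $e^d(1-O(1/\log k))$.*

*Proof.* Give level $u$ the cost $\prod_i1/u_i$. The optima sum to $(\sum_{j=1}^k1/j)^d$. Put $\omega(j)=j/(j+1)^2$. Since $x\ge e\ln x$, all integers $1\le R\le U$ satisfy
$$\frac UR\ \ge\ \frac{eU}{U+1}\ln\frac{U+1}R\ \ge\ \frac{eU}{U+1}\sum_{j=R}^U\frac1{j+1}\ \ge\ e\sum_{j=R}^U\omega(j).\tag{1}$$
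The outer inequality is trivial for $0\le U<R$.

Consider a hub with reversed coordinates $(R_1,\dots,R_d)$, and let $Y$ be the set of levels that list it. In reversed coordinates, $Y$ meets each axis-parallel line in an initial segment. Applying (1) along one axis after another shows that this hub contributes
$$\sum_{u\in Y}\prod_i\frac1{R_i}\ \ge\ e^d\sum_{\substack{u\in Y\\ u_i\ge R_i\ \forall i}}\ \prod_i\omega(u_i)$$
to $\sum_qc(L(q))$. Every level appears on the right for its own hub. The total is thus at least $e^d(\sum_{j=1}^k\omega(j))^d$, and $\omega(j)=1/j-O(1/j^2)$. □

### 3.2 Min Ratio

**Theorem 3.3** *On $[k_1]\times\dots\times[k_d]$ with $k_1\ge\dots\ge k_d$, the ratio price is at least $\sqrt{k_2\cdots k_d/d}$.*

*Proof.* The coordinate sum takes at most $dk_1$ values, so some value $\sigma$ is shared by a set $W$ of $n\ge k_2\cdots k_d/d$ levels. Let $c(p)=1$ if the coordinate sum of $p$ is at most $\sigma$, and $c(p)=\sqrt n$ otherwise.

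If some $p\in W$ has $f(p)\ne p$, then it pays at least $\sqrt n$ against an optimum of 1. Otherwise the top level lists all of $W$, and pays at least $n$ against an optimum of at most $\sqrt n$. □

### 3.3 Common Budget

**Theorem 3.4** *Let $d\ge2$ and $m=\lfloor d/2\rfloor$. The budget price is at least $\max\{\lfloor\log_2k\rfloor+1,\ k^{m-1}/(2m)\}$.*

*Proof.* If the price is $\rho$, then every down-set $D$ has a hub map whose lists have size at most $\rho$. This is trivial for $\rho>|P|$. Otherwise apply Lemma 3.1 with $c=1$ on $D$ and $c=|P|+1$ off $D$, and take $B=1$. The resulting map sends $D$ into $D$ and has the required lists.

We now exhibit two down-sets. Any unused coordinates are fixed at 1.

(i) Let $D=\{(x,y):x+y\le k+1\}$, and identify $(x,y)$ with the integer interval $[x,k+1-y]$. Higher levels are subintervals. We use the standard halving adversary [7]. Start with $[1,k]$, delete a point of its hub, pass to the longer remaining side, and repeat. This produces at least $\lfloor\log_2k\rfloor+1$ nested nonempty intervals. Their hubs are distinct, since each interval misses a point of every earlier hub. The last interval lists them all.

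(ii) Choose $\sigma$ so that $W=\{a\in[k]^m:\sum_i a_i=\sigma\}$ has size $n\ge k^{m-1}/m$. Let
$$D=\Big\{(x,y)\in[k]^m\times[k]^m:\ \sum_i x_i\le\sigma\ \text{ or }\ \sum_i y_i\le\sigma\Big\}.$$
For $a,b\in W$, the hub of $(a,b)$ has first half $a$ or second half $b$. By symmetry, assume that the former holds for at least half of the pairs. Then some $b$ has at least $n/2$ such partners $a$. Their hubs are distinct, and the level $((k,\dots,k),b)\in D$ lists them all. □

## 4 General Approximation Algorithms

Throughout this section, $c$ is the function obtained in Section 2 from an $\alpha$-approximation. By Lemma 2.1, we need only construct hub maps.

### 4.1 Min Sum

Here it is enough to apply the randomized doubling of [4] on each axis independently.

**Theorem 4.1** *An $\alpha$-approximation yields a plan with sum factor $e^d\alpha$.*

*Proof.* Use reversed coordinates, and draw $\theta_1,\dots,\theta_d$ independently and uniformly from $[0,1)$. Split axis $i$ into blocks $[x_i,ex_i)$, where $x_i$ ranges over the numbers $e^{j+\theta_i}\le k$ with $j\in\mathbb Z$. Send each level in a product of blocks to the hub $\lceil x\rceil=(\lceil x_1\rceil,\dots,\lceil x_d\rceil)$.

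A level $u$ that lists this hub has $u_i<ex_i$ for all $i$. Therefore
$$\sum_qc(L(q))\le e^d\sum_x c(\lceil x\rceil)\prod_ix_i.$$
Substituting $x_i=e^{j+\theta_i}$ shows that the right side has expectation
$$e^d\int_{(0,k]^d}c(\lceil x\rceil)\,dx=e^dc(P).$$
Each axis has only $O(k)$ distinct partitions, so we can try all combinations and keep the best. □

### 4.2 Min Ratio

Levels share hubs more often if they all prefer round coordinates. For a positive integer $x$, let $\langle x\rangle$ be the largest power of two dividing $x$. For levels $p\le q$, define the *gap vector* $g$ by
$$g_i=\max\{\langle x\rangle:p_i\le x\le q_i\}.$$
Choosing a maximizer in each coordinate gives a level $p^*$ with $p\le p^*\le q$ and $\langle p_i^*\rangle=g_i$ for all $i$.

**Lemma 4.2** *Fix $q_i$, $g_i$ and $h_i$. Over all $p_i\le q_i$ with gap $g_i$, at most $3\max(1,g_i/h_i)$ integers $r_i$ satisfy $\langle r_i\rangle=h_i$ and $p_i\le r_i<p_i+h_i$.*

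*Proof.* The interval $[p_i,q_i]$ contains no multiple of $2g_i$, so $p_i>q_i-2g_i$. Thus $r_i$ is an odd multiple of $h_i$ in $(q_i-2g_i,\,q_i+h_i)$. There are at most $g_i/h_i+3/2$ of these. □

Our rule doubles along the first axis, as in [1], and trades cost against roundness on the others. Its square root is borrowed from the greedy rule of [6], with roundness in place of the number of uncovered elements.

**Theorem 4.3** *On $[k_1]\times\dots\times[k_d]$, an $\alpha$-approximation yields a plan with ratio at most $4\alpha\cdot72^{d-1}\sqrt{k_2\cdots k_d}$.*

*Proof.* Round each positive $c(p)$ up to a power of two, and call the result $\bar c(p)$. Zero costs stay zero. Let $f(p)$ be a level $r\ge p$ that minimizes
$$\bar c(r)\Big/\sqrt{\textstyle\prod_{i\ge2}\langle r_i\rangle}.$$
Break ties in favor of a larger denominator, and then a larger $r_1$.

Fix $q$. Give each $p\le q$ the *type* $(g_i,h_i)_{i\ge2}$, where $g$ is its gap vector, $r=f(p)$, and $h_i=\langle r_i\rangle$. The hubs arising from one type have three properties.

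(i) *Each is cheap.* Comparing $r$ with $p^*$ and using $\bar c(p^*)\le\bar c(q)$ gives
$$\bar c(r)\le\bar c(q)\prod_{i\ge2}\sqrt{h_i/g_i}.$$

(ii) *They lie on few lines.* If $r_i-h_i\ge p_i$ for some $i\ge2$, then lowering $r_i$ by $h_i$ makes it rounder without raising the cost. This contradicts the choice of $r$. By Lemma 4.2, the hubs lie on at most $\prod_{i\ge2}3\max(1,g_i/h_i)$ lines parallel to the first axis.

(iii) *Their costs grow geometrically on each such line.* By the last tie-breaking rule, distinct hubs on the line have distinct values of $\bar c$. These values sum to at most twice the largest.

One type therefore contributes at most
$$2\bar c(q)\prod_{i\ge2}3\sqrt{\max(g_i/h_i,\ h_i/g_i)}$$
to $c(L(q))$. As $g_i$ and $h_i$ range over the powers of two in $[k_i]$,
$$\sum_{g_i,h_i}\sqrt{\max(g_i/h_i,\ h_i/g_i)}\le2\sum_{g_i}\sqrt{g_i}\sum_{h_i}\frac1{\sqrt{h_i}}\le2(2+\sqrt2)^2\sqrt{k_i}\le24\sqrt{k_i}.$$
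Summing over the types and using $\bar c(q)\le2\alpha\cdot\mathrm{opt}(q)$ proves the theorem. □

For $d=1$ this recovers the bound $4\alpha$ of [1]. Together with Theorem 3.3, it shows that the ratio price is $\Theta(\sqrt{k_2\cdots k_d})$ when $k_1$ is the longest side, however large $k_1$ may be.

### 4.3 Common Budget

The set $D=\{p:c(p)\le\alpha B\}$ is a down-set that contains every level with $\mathrm{opt}(p)\le B$. A hub map on $D$ with lists of size at most $\rho$ therefore achieves budget factor $\rho\alpha$.

**Theorem 4.4** *For even $d\ge4$, every down-set of $[k]^d$ has a hub map with lists of size $O(k^{d/2-1})$.*

**Theorem 4.5** *For $d,k\ge2$, every down-set of $[k]^d$ has a hub map with lists of size $O(k^{\lfloor d/2\rfloor-1}\log k)$.*

The first map sends each level to the roundest level of $D$ above it, and is analyzed in Appendix A. The second uses the fact that, in odd dimension, one of any two levels is at least as high as the other on a majority of the axes. It is constructed in Appendix B.

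## 5 Comparison with Online Algorithms

On one axis, the incremental problem is an offline relaxation of the online problem. Hartline and Sharp use this to separate the cost of commitment from the cost of uncertainty. Several axes introduce a third cost: a plan must reach the same solution whatever the order of the upgrades.

To isolate this cost, suppose the instance is known and an adversary reveals an increasing sequence of levels. An online algorithm may only add objects, but its choices may depend on the sequence so far.

**Theorem 5.1** *In this setting, an $\alpha$-approximation yields a deterministic online algorithm whose cost at each revealed level $p$ is at most $4\alpha(1+d^2\ln k)\cdot\mathrm{opt}(p)$.*

*Proof.* Do nothing if we have already bought $A_r$ for some $r\ge p$. Otherwise, if $c(p)=0$, buy $A_p$. In the remaining case let $j=\lceil\log_2c(p)\rceil$ and $R=\{r\ge p:c(r)\le2^j\}$. Buy $A_r$ for some $r\in R$ such that, for every $i$, at least $|R|/d$ members of $R$ have $i$th coordinate at most $r_i$. Such an $r$ exists because each axis disqualifies fewer than $|R|/d$ members.

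The next purchase occurs at a level that exceeds $r$ in some coordinate. If $j$ is unchanged, then $R$ has lost at least a $1/d$ fraction of its members. Since $1\le|R|\le k^d$, there are at most $1+d^2\ln k$ purchases for each $j$. Finally, $\sum_{j'\le j}2^{j'}\le4c(p)$. □

For $d\ge2$, the worst-case ratio of a plan is polynomial in $k$, whereas an online algorithm can keep it logarithmic. The large ratio price thus comes from insisting that the order of upgrades not matter.

## 6 Extensions

The polynomial lower bounds require the axes to interact. Suppose instead that the union of solutions for the $d$ levels $(1,\dots,p_i,\dots,1)$ is always feasible for $p$. This holds for edge cover when each axis contributes its own target vertices. Running the algorithm of [1] on each axis then gives ratio $4d\alpha$. Incremental cut differs because a single path can use edges supplied by several axes.

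Two questions remain open. Is the factor $\log k$ in Theorem 4.5 necessary for odd $d\ge5$? And since the ratio price of a grid is of the order of the square root of its largest antichain, does the same upper bound hold for every partial order of levels?

## References

[1] J. Hartline and A. Sharp, "An incremental model for combinatorial minimization," Cornell University.

[2] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, 2008.

[3] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson, "A general approach for incremental approximation and hierarchical clustering," in *Proc. SODA*, 2006.

[4] M. Charikar, J. Naor, and B. Schieber, "Resource optimization in QoS multicast routing of real-time multimedia," *IEEE/ACM Transactions on Networking*, vol. 12, 2004.

[5] R. Ahmed et al., "Multi-level Steiner trees," arXiv:1804.02627, 2018.

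[6] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram, "Universal approximations for TSP, Steiner tree, and set cover," in *Proc. STOC*, 2005.

[7] G. Even and S. Smorodinsky, "Hitting sets online and unique-max coloring," *Discrete Applied Mathematics*, vol. 178, 2014.

[8] A. Khan, A. Lonkar, S. Rahul, A. Subramanian, and A. Wiese, "Online and dynamic algorithms for geometric set cover and hitting set," arXiv:2303.09524, 2023.

[9] S. Bhore, A. Gupta, and A. Kumar, "Improved online hitting set algorithms for structured and geometric set systems," arXiv:2603.14293, 2026.

[10] M. Zhou, Y. Cao, and Z. Zhang, "Optimal online hitting set for disks via Delaunay graphs," arXiv:2611.31034, 2026.

[11] D. Kirkpatrick, "Optimal search in planar subdivisions," *SIAM Journal on Computing*, vol. 12, 1983.

[12] P. Afshani and K. Tsakalidis, "Optimal deterministic shallow cuttings for 3D dominance ranges," in *Proc. SODA*, 2014.

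## A An Even Number of Axes

*Proof of Theorem 4.4.* Let $d=2m$ with $m\ge2$. Let $f(p)$ maximize $\prod_{i=1}^d\langle r_i\rangle$ over all $r\in D$ with $r\ge p$.

Fix $q\in D$. Give each $p\le q$ the type $(g,h)$ as in Theorem 4.3, now using all $d$ coordinates. The choice of $r=f(p)$ has three consequences.

(i) We have $\prod_ig_i\le\prod_ih_i$, because $p^*\in D$ was a candidate.

(ii) We have $r_i<p_i+h_i$ for all $i$, since otherwise lowering $r_i$ by $h_i$ would give a rounder candidate. So Lemma 4.2 applies.

(iii) An axis-parallel line contains at most one hub of each type. Indeed, suppose $r$ and $r'$ are two such hubs and $r_i<r_i'$. Raising $r_i$ by $h_i$ gives a rounder level below $r'$. That level lies in $D$ and would have been preferred to $r$.

Put $\lambda=\lfloor\log_2k\rfloor$, and write $g_i=2^{x_i}$ and $h_i=2^{y_i}$ with $0\le x_i,y_i\le\lambda$. Define
$$J=\{i:x_i>y_i\},\qquad U=\sum_{i\in J}(x_i-y_i),\qquad V=\sum_{i\notin J}(y_i-x_i).$$
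By (i), $U\le V$. By (iii), a hub of this type is determined by any $d-1$ of its coordinates. Omit a coordinate that maximizes $x_i-y_i$, and count the others with Lemma 4.2. The number of hubs of this type is at most
$$3^{d-1}\,2^{U(1-1/|J|)},\tag{2}$$
where the exponent is read as zero if $J$ is empty.

**Types with $|J|\ne m$.** If $|J|<m$, then $U\le|J|\lambda$, so the exponent in (2) is at most $(m-2)\lambda$. If $|J|>m$, then $U\le V\le(m-1)\lambda$. In both cases the exponent is at most $(m-1)(1-1/d)\lambda$. There are at most $(\lambda+1)^{2d}$ types and $m\ge2$, so these types contribute $O(k^{m-1})$ hubs in total.

**Types with $|J|=m$.** Write $U=m\lambda-t$ for an integer $t\ge0$. Then
$$\sum_{i\in J}\big((\lambda-x_i)+y_i\big)=t,\qquad\sum_{i\notin J}\big((\lambda-y_i)+x_i\big)=m\lambda-V\le t.$$
All terms are nonnegative. Given $J$ and $t$, each $x_i$ and each $y_i$ thus has at most $t+1$ possible values. By (2), each such type has at most $3^{d-1}k^{m-1}2^{-t/2}$ hubs. These types contribute at most
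$$2^d\,3^{d-1}k^{m-1}\sum_{t\ge0}(t+1)^{2d}\,2^{-t/2}=O(k^{m-1}).\qquad\square$$

## B An Odd Number of Axes

We prove Theorem 4.5. By adding a coordinate fixed at 1 if necessary, assume $d=2m+1$ with $m\ge1$. Put $K=k^{m-1}$. For each set $I$ of $m$ axes, partition $[k]^I$ into $K$ lines parallel to one axis. Each line is totally ordered.

Write $r\wedge q$ for the coordinatewise minimum. A level is *under* a set $Z$ if it is at most some member of $Z$. We say that $r$ is *visible* from $q$ past $Z$ if $r\wedge q$ is not under $Z$. Enlarging $Z$ can only destroy visibility.

We build a shrinking sequence of hub sets, each of which hides most of its predecessor from every level. The hierarchy is modeled on that of Kirkpatrick [11], and the sweep below resembles those used for shallow cuttings [12].

**Lemma B.1** *For every $H\subseteq D$ there is a set $Z\subseteq D$ with $|Z|\le\frac78|H|$ such that, from each $q\in D$, only $O(K)$ members of $H$ are visible past $Z$.*

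*Proof.* Say that $q$ *beats* $r$ if $q_i\ge r_i$ on at least $m+1$ axes. Of any two levels, one beats the other.

**Members that $q$ beats.** Let $C=2^{d+3}$. For each set $I$ of $m$ axes, start with $Z_I=\emptyset$ and scan the levels $q\in D$ in nonincreasing order of $\sum_{i\in I}q_i$. On reaching $q$, consider the members $r\in H$ that are visible from $q$ past the current $Z_I$ and satisfy $r_j\le q_j$ for all $j\notin I$. If there are at least $CK$ of them, charge one unit to each and add $q$ to $Z_I$.

No $r$ is charged more than $K$ times. Otherwise it is charged by some $q$ and a later $q'$ whose projections to $I$ lie on the same line. The scanning order gives $q_i'\le q_i$ on $I$, and the first charge gives $r_j\le q_j$ off $I$. So $r\wedge q'\le q$, and $r$ was not visible from $q'$, a contradiction. Hence $|Z_I|\le|H|/C$.

The set $Z'=\bigcup_IZ_I$ thus has size at most $|H|/8$. Nothing is visible past $Z'$ from a member of $Z'$, and every other level fell short of the threshold in every scan. Putting $C'=2^dC$, we conclude:

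$(*)$ Each $q\in D$ beats at most $C'K$ of the members of $H$ visible from it past $Z'$.

**Members that beat $q$.** Fix $q\in D$. For each $r\in H$ that beats $q$, choose a set $J$ of $m$ axes outside which $r_i\ge q_i$. Group these members by $J$ and by the line containing their projection to $J$. This gives at most $G=2^dK$ disjoint groups.

Within a group, the levels $r\wedge q$ agree off $J$ and are totally ordered on $J$. Number the members $r^1,r^2,\dots$ so that these levels are nonincreasing. Then
$$r^j\wedge q\le r^i\qquad\text{for all }i\le j.\tag{3}$$

*Case $m=1$.* Here $K=1$, and we take $Z=Z'$. Suppose $r^j$ is visible from $q$ past $Z'$. By (3), any two of $r^1,\dots,r^j$ are visible from each other past $Z'$. In each pair one beats the other, so $(*)$ gives $\binom j2\le C'j$. Each group therefore has at most $2C'+1$ visible members.

*Case $m\ge2$.* Let $T$ contain each member of $H$ independently with probability $1/2$, and take $Z=Z'\cup T$. By (3), the visible members of a group all precede its first member in $T$, if it has one. Let $N$ be the length of the group's initial run of members outside $T$. Then
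$$\mathbb E\big[(3/2)^N\big]\le\sum_{j\ge0}2^{-j-1}(3/2)^j=2.$$
For fixed $q$, these run lengths are independent because the groups are disjoint. By Markov's inequality, their sum reaches $\tau=2(G+dK+2)$ with probability at most
$$2^G(2/3)^\tau\le2^{-dK-2}\le k^{-d}/4,$$
where we used $K\ge k$. Also, $|T|>\frac34|H|$ has probability at most $2/3$. So with probability at least $1/12$, we have $|Z|\le\frac78|H|$ and every $q$ sees fewer than $\tau=O(K)$ members that beat it. Both conditions can be checked, and we resample until they hold.

In either case, adding the bound $(*)$ proves the lemma. □

*Proof of Theorem 4.5.* Let $H_0=D$, and obtain $H_{j+1}$ from $H_j$ by Lemma B.1. After $O(\log k)$ steps the set is empty. For $p\in D$, take the last $j$ such that $p$ is under $H_j$, and let $f(p)$ be any member of $H_j$ with $f(p)\ge p$.

If $p\le q$, then $p\le f(p)\wedge q$. Since $p$ is not under $H_{j+1}$, the hub $f(p)$ is visible from $q$ past $H_{j+1}$. Each index $j$ therefore contributes $O(K)$ hubs to $L(q)$, for a total of $O(k^{m-1}\log k)$. □
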